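\documentclass{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rank}{rank}

\title{Identifiability of Stable Reaction Networks with Discrete Extrinsic Noise from One Unlabeled Stationary Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A snapshot of a cell population mixes the stationary distributions of cells with different rate constants and does not record which cell is which. We give conditions under which this mixture is identifiable for the exact chemical master equation, without reporters. We assume that all species are measured and that there are finitely many cell types. Each type is a dissipative mass action system with a globally attracting, exponentially stable equilibrium, and these equilibria are distinct. If each type passes the rank test of the linear noise approximation, then finitely many moments of the mixture determine the proportions of the types and, up to time scales, their rate constants, among all populations with no more types. We also show that copy number variation makes every network in this stable class identifiable. Suppose that each species is supplied by its own plasmid, at known relative rates per copy, and that the copy numbers fill known, sufficiently wide, non-nested ranges of comparable length. Then the snapshot determines the joint copy number distribution, the reactions, and all rate constants up to one time scale, among all networks of bounded molecularity. Both results hold at every volume, small or large, outside a discrete set that depends on the population.
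\end{abstract}

\section{Introduction}

Single cell measurements usually destroy the cell or lose track of it. The data from which a reaction network must be inferred are therefore often one stationary distribution of molecular counts. Its spread has two sources: \emph{intrinsic} noise from the timing of reactions, and \emph{extrinsic} noise from differences in rate constants between cells. The two are traditionally separated by adding reporter genes \cite{ELSS}. Without reporters, different mechanisms can give identical distributions \cite{HJS}. It is thus important to know when one unlabeled snapshot determines both the network and the extrinsic noise.

Most identifiability results for stochastic models concern a homogeneous population. Enciso, Erban and Kim \cite{EEK} and Faul, Hoessly and Xia \cite{FHX} ask when the law of a process determines its reaction network. For stationary data, Wittenstein, Leibovich and Hilfinger \cite{WLH} infer rate functions from probability balance equations. Recke and Hansen \cite{RH} prove generic identifiability of linear systems with non-Gaussian noise, and Schwank and Drton \cite{SD1,SD2} identify nonlinear drifts of diffusions with a known graph. These works do not address the separation of an unlabeled mixture into its components.

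The closest work is that of Grunberg and Del Vecchio \cite{GDV}. They reduced identifiability in the linear noise approximation (LNA) to a rank condition, and they found a network that is not identifiable by itself but becomes so when plasmid copy numbers vary. Their treatment of extrinsic noise has two steps. The mixture is first split into components, which is possible because the components of the LNA are Gaussian \cite{YS}. The components are then matched with values of the extrinsic noise, whose distribution is taken as known. Uniqueness of this matching is their Condition~1. Outside a scalar example they secure it with reporters, and they leave its verification in general as an open problem. For the chemical master equation (CME) even the first step is in question, since the components have no closed form and overlap heavily when counts are low.

In this work, we carry out both steps for the CME, with no reporters and with unknown mixture weights. We consider fully observed populations of finitely many types, each stable in the sense of Definition~\ref{def:stable}, with distinct equilibria. Theorem~\ref{thm:mix} shows that if each type passes the rank test of \cite{GDV}, then the population is identifiable among all populations with no more types. It needs no model of the extrinsic noise. Theorem~\ref{thm:known} shows how a known noise model can supply information that the individual types lack. Theorem~\ref{thm:copy} gives one experiment that identifies every stable network of bounded molecularity, including its list of reactions. In this experiment each species has its own plasmid, the relative promoter strengths are known, and the copy numbers fill known, wide, non-nested ranges of comparable length. The labels can then be recovered because copy numbers are integers, and this also proves Condition~1 of \cite{GDV} for the experiment.

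These conclusions are global: a competing model need not be near the true one, and it need not be stable. For each true population they hold at all volumes outside a discrete set. Example~\ref{ex:bad} shows that Theorem~\ref{thm:mix} is false without such a set.

The proof rules out competitors with \emph{complex} rate constants at large volume. The existence of a complex competitor is an algebraic property of the moments, so its failure can be continued analytically to small volume. Since positivity is then unavailable, we separate components with differential operators that annihilate the mixture, in the spirit of Prony's method for sums of exponentials.

Section~\ref{sec:setting} describes the model. Section~\ref{sec:mix} develops the separation argument and proves Theorem~\ref{thm:mix}. Section~\ref{sec:gain} treats known noise models and copy number variation.

\section{Problem Setting}\label{sec:setting}

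\subsection{The chemical master equation}

Consider $n$ species and $r$ candidate reactions $y_j\to y_j'$, with $y_j,y_j'\in\mathbb N^n$ and $s_j=y_j'-y_j$. Write $|y|=\sum_i y_i$, and let $D\ge2$ bound all $|y_j|$ and $|y_j'|$. For a rate vector $k\in\R^r_{\ge0}$ and a volume $\Omega$, reaction $j$ fires in state $X\in\mathbb N^n$ at rate
\[
k_j\,\Omega^{1-|y_j|}\,\frac{X!}{(X-y_j)!},
\]
which is read as zero unless $X\ge y_j$. A zero rate constant means that the reaction is absent. A \emph{stationary distribution} is a probability distribution that solves the stationary CME. The reaction rate equation is $\dot x=f(x;k)=\sum_jk_jx^{y_j}s_j$. Throughout, $\eps=1/\Omega$.

\begin{definition}\label{def:stable}
A rate vector $k$ is \emph{stable} if the following hold.
\begin{enumerate}
\item[i)] There is $w\in\R^n_{>0}$ such that $\sum_{j:\,y_j=e_i}k_j\,w\cdot s_j<0$ for every species $i$, and such that each reaction with $k_j>0$ has $w\cdot s_j\le0$ if $|y_j|=2$ and $w\cdot s_j<0$ if $|y_j|\ge3$.
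\item[ii)] The reaction rate equation has an equilibrium $x^*$ that attracts all of $\R^n_{\ge0}$, and its Jacobian $J$ at $x^*$ is Hurwitz.
\end{enumerate}
\end{definition}

Part i) is what we mean by dissipativity. If $L$ is the generator, it gives $Le^{\theta w\cdot X}\le(C\Omega-c|X|)e^{\theta w\cdot X}$ for a small $\theta>0$. It also implies that $0$ can be reached from every state. By the Foster--Lyapunov criterion \cite{MT}, the chain does not explode and has a unique stationary distribution. This distribution has an exponential moment, and
\begin{equation}\label{eq:tail}
\E\, e^{\theta w\cdot X}\le e^{C'\Omega}\qquad\text{for }\Omega\ge1 .
\end{equation}

We use the usual generating function form of the CME \cite{vK}. For any $b\in\C^r$, define an operator and its symbol by
\begin{equation}\label{eq:H}
H_b=\sum_jb_j\,(z^{y_j'}-z^{y_j})(\eps\partial_z)^{y_j},\qquad h_b(z,p)=\sum_jb_j\,(z^{y_j'}-z^{y_j})\,p^{y_j}.
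\end{equation}
The stationary CME reads $H_kG=0$, where $G(z)=\E z^X$. We always expand in $\zeta=z-(1,\dots,1)$, so that the Taylor coefficients of $G$ are normalized factorial moments.

Let $k$ be stable. The operator $\zeta^TJ\nabla$ is invertible on homogeneous polynomials of each positive degree, because its eigenvalues are sums of eigenvalues of $J$. Solving degree by degree, we find a unique real formal series $F=x^*\cdot\zeta+\cdots$ with
\begin{equation}\label{eq:HJ}
h_k(1+\zeta,\nabla F(\zeta))=0 .
\end{equation}
We define the linear space
\[
N(k)=\{b\in\R^r\mid h_b(1+\zeta,\nabla F(\zeta))=0\}.
\]
To relate it to the LNA, put $z_i=e^{\tau_i}$ and $W(\tau)=F(z-1)$, and write $\nabla W=x^*+P\tau+\cdots$. Then $h_b(z,\nabla F)=\sum_jb_j(e^{\tau\cdot s_j}-1)(\nabla W)^{y_j}$. The terms of degrees one and two vanish exactly when
\begin{equation}\label{eq:LNA}
f(x^*;b)=0,\qquad \frac{\partial f}{\partial x}(x^*;b)\,P+P\,\frac{\partial f}{\partial x}(x^*;b)^T+\sum_jb_j(x^*)^{y_j}s_js_j^T=0 .
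\end{equation}
Taking $b=k$ shows that $P$ is the LNA covariance. As in \cite{GDV}, we write \eqref{eq:LNA} as $A(x^*,P)b=0$. Thus
\begin{equation}\label{eq:incl}
\R k\subseteq N(k)\subseteq\ker A(x^*,P).
\end{equation}

\begin{example}[A feedback loop]\label{ex:loop}
The network of \cite[Example 11]{GDV} is
\[
\emptyset\overset{k_1}{\underset{k_2}{\rightleftharpoons}}\X_1,\qquad
\emptyset\overset{k_3}{\underset{k_4}{\rightleftharpoons}}\X_2,\qquad
\X_1+\X_2\xrightarrow{k_5}\emptyset,\qquad \X_2\xrightarrow{k_6}\X_1+\X_2 .
\]
It is stable whenever $k_1,\dots,k_4>0$ and $k_5,k_6\ge0$. Part i) holds with $w=(1,w_2)$ and $w_2k_4>k_6$. Throughout the quadrant the Jacobian has negative trace and determinant $k_2k_4+k_2k_5x_1+(k_4+k_6)k_5x_2>0$. Hence there are no periodic orbits and every equilibrium is a sink. By the Poincar\'e--Bendixson theorem the basins of the sinks cover the quadrant. Since it is connected, there is only one sink.

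At $k=(10,1,10,1,1,10)$ the equilibrium $(10,10/11)$ is complex balanced, and it remains so when $k_1$ and $k_2$ are multiplied by a common factor. All these systems have the same product Poisson distribution \cite{ACK}. Without extrinsic noise, this network therefore fails to be globally identifiable at every volume.
\end{example}

\subsection{Extrinsic noise and identifiability}

As in \cite{GDV}, the extrinsic noise takes finitely many values and is constant within each cell.

\begin{definition}
A \emph{population} consists of a finite set $U$ of types, stable rate vectors $k^u$ with pairwise distinct equilibria $x_u$, and weights $\rho_u>0$ that sum to one. Its \emph{snapshot} is $\sum_u\rho_u\pi_u$, where $\pi_u$ is the stationary distribution for $k^u$.
\end{definition}

We write $G_u$, $F_u$, $P_u$ and $N_u$ for the objects associated with $k^u$. From now on $G=\sum_u\rho_uG_u$.

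\begin{definition}
An \emph{explanation of order $M$} at volume $\Omega$ consists of rate vectors $\tilde k^v\in\R^r_{\ge0}$ and weights $\tilde\rho_v\ge0$, indexed by $v\in U$, together with a stationary distribution $\tilde\pi_v$ for $\tilde k^v$ whenever $\tilde\rho_v>0$. We require that $\sum_v\tilde\rho_v\tilde\pi_v$ have the same moments as the snapshot up to order $M$.
\end{definition}

Identifiability means that every explanation is the true one, up to the names of the types and the choice of time scales. We call a set of volumes \emph{thin} if it meets each interval $[\Omega_0,\infty)$, $\Omega_0>0$, in finitely many points.

\subsection{Algebraic tools}

A subset of $\C^m$ is \emph{constructible} if it is a finite Boolean combination of zero sets of polynomials. Chevalley's theorem states that the image of a constructible set under a polynomial map is constructible \cite{Har}. B\'ezout's inequality states that $m$ polynomial equations of degree at most $D$ have at most $D^m$ isolated solutions in $\C^m$ \cite{Ful}.

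\section{Identifiability of Mixtures}\label{sec:mix}

Our first main result says that discrete extrinsic noise of unknown form does not destroy identifiability.

\begin{theorem}\label{thm:mix}
Consider a population with $N_u=\R k^u$ for every $u\in U$. This holds in particular if $\rank A(x_u,P_u)=r-1$ for every $u$. Then there are an integer $M$ and a thin set $E$ with the following property. At each volume $\Omega\notin E$, for every explanation of order $M$ with nonzero rate vectors, there is a permutation $\sigma$ of $U$ such that $\tilde k^{\sigma(u)}$ is a positive multiple of $k^u$ and $\tilde\rho_{\sigma(u)}=\rho_u$ for all $u$.
\end{theorem}

\begin{remark}
When the Gr\"obner basis test of \cite[Section 3]{GDV} succeeds, it proves the rank condition at all positive rate vectors. By Theorem~\ref{thm:mix}, that one computation for the LNA then covers every population with positive rate vectors in the CME.
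\end{remark}

The proof is given after six lemmas. The first two concern a single type.

\subsection{Dependence on the volume}

\begin{lemma}\label{lem:analytic}
If $k$ is stable, every stationary moment is a real analytic function of $\Omega\in(0,\infty)$.
\end{lemma}

\begin{proof}
We work on the closed class of $0$, which does not depend on $\Omega$. Multiply all rates by $\Omega$ and call the results $\lambda_j(X)$. This preserves the stationary distribution $\pi$ and makes the second order rates independent of $\Omega$. Fix $\Omega_0>0$, with rates $\lambda_j^0$. Let $\eta_j=0$ if $|y_j|=2$ and $\eta_j=\eta$ otherwise, and put
\[
q=\sum_j\lambda_j,\qquad q^-=\sum_j(1-\eta_j)\lambda_j^0,\qquad V(X)=e^{\theta w\cdot X}.
\]
Choose $\theta>0$ small and then $\eta>0$ small. By Definition~\ref{def:stable}, outside a finite set $B\ni0$,
\begin{equation}\label{eq:drift}
\sum_j(1+\eta_j)\lambda_j^0(X)V(X+s_j)\le(q^-(X)-1)V(X).
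\end{equation}
For complex $\Omega$ near $\Omega_0$ we have $|\lambda_j|\le(1+\eta_j)\lambda_j^0$ and $|q|\ge q^-$.

Consider a path $X_0\in B$, $X_1,\dots,X_l\notin B$, that uses reactions $j_1,\dots,j_l$. Give it the weight $\prod_{i=1}^l\lambda_{j_i}(X_{i-1})/q(X_i)$. The preceding bounds dominate this by a positive weight that does not depend on $\Omega$. Let $S_l$ be the sum of the dominating weights over paths of length $l$, each multiplied by $V(X_l)$. Let $T_l$ be the same sum with $q^-V$ in place of $V$. By \eqref{eq:drift}, $T_{l+1}\le T_l-S_l$, so $\sum_lS_l\le T_1<\infty$. Hence the sum over all paths of the weight times a polynomially bounded function of $X_l$ converges uniformly, and is holomorphic near $\Omega_0$.

For real $\Omega$, such sums give the transition rates of the chain watched only on $B$. This chain is finite and irreducible, so its stationary vector is analytic in $\Omega$. That vector is proportional to $\pi|_B$. By decomposition at the last visit to $B$, the mass and moments of $\pi$ outside $B$ are linear combinations of such sums, with coefficients $\pi|_B$. Normalizing proves the claim.
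\end{proof}

The next lemma is the extensivity of cumulants, familiar from the system size expansion \cite{KMK,vK}. We include a proof in the form that we need.

\begin{lemma}\label{lem:wkb}
For each type $u$, $\eps\log G_u\to F_u$ coefficientwise as $\eps\to0$.
\end{lemma}

\begin{proof}
Write $x=\eps X$ and $x^*=x_u$. We first show that
\begin{equation}\label{eq:mom}
\E\|x-x^*\|^{2m}=O(\eps^m)\qquad\text{for all }m\ge1 .
\end{equation}
For large $R$, the simplex $\Sigma=\{x\ge0\mid w\cdot x\le R\}$ is forward invariant under the flow $\Phi_t$ of the reaction rate equation. By \eqref{eq:tail}, its complement contributes an exponentially small amount to each moment. By stability and compactness there is $T$ with $\|\Phi_Tx-x^*\|\le\frac12\|x-x^*\|$ on $\Sigma$. The function
\[
V(x)=\int_0^T\|\Phi_tx-x^*\|^2dt
\]
is smooth near $\Sigma$ and comparable to $\|x-x^*\|^2$, and $\nabla V\cdot f\le-\frac34\|x-x^*\|^2$ on $\Sigma$. Extend it smoothly with compact support. Taylor's formula gives
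\[
L(V^m)\le-c\|x-x^*\|^{2m}+C\eps\,(\|x-x^*\|+\eps)^{2m-2}\quad\text{on }\Sigma .
\]
Since $\E L(V^m)=0$, \eqref{eq:mom} follows by induction on $m$.

Let $K_d$ be the homogeneous part of degree $d$ of $\eps\log G_u$. Its coefficients are $\eps$ times linear combinations of cumulants of $X$ of order at most $d$. So \eqref{eq:mom} gives $K_1\to x^*\cdot\zeta$, as well as the case $t=0$ of
\begin{equation}\label{eq:boot}
K_d=O\big(\eps^{-(d-2-t)_+/2}\big)\qquad\text{for all }d\ge2 .
\end{equation}
We prove \eqref{eq:boot} for all $t\in\mathbb N$ by induction. The part of degree $d$ of the equation $G_u^{-1}H_{k^u}G_u=0$ is a finite sum of terms
\[
c\,\zeta^\mu\,\eps^{\nu}\prod_{i=1}^q\partial^{\beta_i}K_{d_i},\qquad |\mu|\ge1,\quad d_i\ge2,\quad|\beta_i|\ge1,\quad \nu=\sum_i(|\beta_i|-1).
\]
Here the bounded factors coming from $\nabla K_1$ are absorbed in $c$. Counting degrees gives $\sum_i(d_i-2)=d-|\mu|+\nu-q$.

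The terms with $|\mu|=q=1$ and $\nu=0$ add up to $\zeta^T\frac{\partial f}{\partial x}(\E x;k^u)\nabla K_d$, and this operator on $K_d$ has a bounded inverse for small $\eps$. Terms with $q=0$ are bounded. Each remaining term has $|\mu|+q+\nu\ge3$. By \eqref{eq:boot} it is $O(\eps^{-\kappa/2})$, where
\[
\kappa=-2\nu+\sum_i(d_i-2-t)_+\le(d-|\mu|-q-\nu-t)_+\le(d-3-t)_+ .
\]
This proves \eqref{eq:boot} for $t+1$. Hence every $K_d$ is bounded. Each subsequential limit of $\eps\log G_u$ solves \eqref{eq:HJ}, and therefore equals $F_u$.
\end{proof}

\subsection{Separating the types}

We now let $\eps\to0$ along a sequence, whose index we suppress. A sequence of operators $Q=\sum c_{\alpha\beta}z^\alpha(\eps\partial_z)^\beta$ is \emph{convergent} if its degree is bounded and its complex coefficients converge. Its \emph{limit} is the polynomial $\bar Q=\sum(\lim c_{\alpha\beta})z^\alpha p^\beta$. Commutators carry a factor $\eps$, so the limit of a product is the product of the limits. For a polynomial $h(z,p)$ we write
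\[
h|_u=h(1+\zeta,\nabla F_u(\zeta))\in\C[[\zeta]].
\]
A sequence of power series is \emph{null} if each of its coefficients is eventually exactly zero. A convergent sequence of operators maps null sequences to null sequences.

\begin{lemma}\label{lem:sep}
If the operators $Q_u$, $u\in U$, are convergent and $\sum_uQ_uG_u$ is null, then $\bar Q_u|_u=0$ for every $u$.
\end{lemma}

\begin{proof}
Write $Q_uG_u=B_uG_u$, with $B_u=\sum_\alpha B_{u\alpha}\zeta^\alpha$. By Lemma~\ref{lem:wkb}, $B_u\to\bar Q_u|_u$ coefficientwise. Suppose that one of these limits has a nonzero coefficient, of degree $d$. Then
\[
m=\max_{u,\ |\alpha|\le d}\eps^{|\alpha|}|B_{u\alpha}|
\]
is eventually at least $c\eps^d$ with $c>0$. Along a subsequence, the series $B_u(\eps\tau)/m$ therefore converge coefficientwise to polynomials $q_u(\tau)$ of degree at most $d$, not all zero. Also $G_u(1+\eps\tau)\to e^{x_u\cdot\tau}$. Hence $\sum_uq_u(\tau)e^{x_u\cdot\tau}=0$, which is impossible because the $x_u$ are distinct.
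\end{proof}

If the operators \eqref{eq:H} commuted, their product would annihilate a mixture. They do not commute, and the next lemma provides a substitute for the product. Its proof adapts the standard argument that the characteristic variety of a module does not depend on the filtration \cite{Kas}. We work over a general valuation ring because we know nothing about the speed at which the coefficients converge.

\begin{lemma}\label{lem:ore}
Let $R,T_1,\dots,T_l$ be convergent sequences of operators, with all $\bar T_v\ne0$. Along a subsequence, there are an integer $e\ge0$ and convergent $Q,Q_1,\dots,Q_l$ such that
\[
QR=Q_vT_v\quad\text{for all }v,\qquad \bar Q=(\bar T_1\cdots\bar T_l)^e .
\]
\end{lemma}

\begin{proof}
Fix a free ultrafilter on the index set. Let $\mathcal V$ be the ring of bounded complex sequences, where two sequences are identified if they agree on a set in the ultrafilter. It is an integral domain in which, of any two elements, one divides the other. Its maximal ideal $\mathfrak m$ consists of the sequences with ultralimit zero, and $\mathcal V/\mathfrak m=\C$. Every matrix over $\mathcal V$ can be diagonalized by invertible row and column operations, since some entry divides all the others.

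Let $\mathcal W$ be the graded $\mathcal V$-algebra with generators $z_i,p_i,t$ of degree one, which commute except that $p_iz_i-z_ip_i=\eps t^2$. The monomials $z^\alpha p^\beta t^m$ form a basis, and $\mathcal W/\mathfrak m\mathcal W$ is the commutative polynomial ring $S=\C[z,p,t]$. Use $t$ to make $R$ and the $T_v$ homogeneous elements of $\mathcal W$. Define
\[
\mathcal M=\bigoplus_v\mathcal W/\mathcal WT_v,\qquad \Psi:\mathcal W\to\mathcal M,\quad \Psi(Q)=(QR)_v .
\]
Right multiplication by $T_v$ is injective modulo $\mathfrak m$. Hence each graded piece of $\mathcal M$ is a free $\mathcal V$-module of finite rank. The quotient $\bar{\mathcal M}=\mathcal M/\mathfrak m\mathcal M=\bigoplus_vS/(\bar T_v)$ is a Noetherian $S$-module. For $T=T_1\cdots T_l$ we have $T\mathcal M\subseteq\mathfrak m\mathcal M$.

Diagonalize $\Psi$ in each degree. This gives a homogeneous basis $(\omega_i)$ of $\mathcal W$ with $\Psi(\omega_i)=\gamma_i\mu_i$, where $\gamma_i\in\mathcal V$ and the $\mu_i$ with $\gamma_i\ne0$ are part of a basis of $\mathcal M$. For $0\ne\gamma\in\mathcal V$, let $\mathfrak a_\gamma$ be the image of $\Psi^{-1}(\gamma\mathcal M)$ in $S$. Let $\mathfrak b_\gamma$ be the image of $\{\mu\mid\gamma\mu\in\Psi(\mathcal W)\}$ in $\bar{\mathcal M}$. Both are $S$-submodules, because $\Psi$ is left $\mathcal W$-linear. In our bases,
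\[
\mathfrak a_\gamma=\operatorname{span}\{\bar\omega_i\mid\gamma\text{ divides }\gamma_i\},\qquad
\mathfrak b_\gamma=\operatorname{span}\{\bar\mu_i\mid\gamma_i\text{ divides }\gamma\}.
\]

Up to units, the $\gamma_i$ take only finitely many values. Otherwise they would contain an infinite sequence that is strictly monotone for divisibility. Along it, either $\mathfrak a_\gamma$ or $\mathfrak b_\gamma$ would increase strictly, contradicting the Noetherian property. List the nonzero values as $\gamma^{(1)},\dots,\gamma^{(e)}$, each strictly dividing the next. Put $\mathfrak a^{(m)}=\mathfrak a_{\gamma^{(m)}}$, and let $\mathfrak a^{(e+1)}$ be the image of $\ker\Psi$ in $S$. Then $\mathfrak a^{(1)}=S$.

If $\Psi(Q)\in\gamma^{(m)}\mathcal M$, then $\Psi(TQ)\in\gamma^{(m)}\mathfrak m\mathcal M$. So the coefficient of $\omega_i$ in $TQ$ lies in $\mathfrak m$ whenever $\gamma_i$ divides $\gamma^{(m)}$. This shows that $\bar T\mathfrak a^{(m)}\subseteq\mathfrak a^{(m+1)}$. Consequently $\bar T^e$ is the image of some $Q\in\ker\Psi$, and $QR=Q_vT_v$ with $Q_v\in\mathcal W$.

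Now set $t=1$ and $p=\eps\partial_z$. The resulting identities involve finitely many bounded sequences and hold on a set in the ultrafilter. Choose a subsequence in that set along which these sequences converge to their ultralimits.
\end{proof}

We next replace explanations by an algebraic notion. A tuple $(\tilde k^v)_{v\in U}$ of \emph{complex} vectors \emph{fits to order $M$} at volume $\Omega$ if there are complex polynomials $\tilde G_v(\zeta)$ of degree at most $M$ with
\begin{equation}\label{eq:fit}
G-\sum_v\tilde G_v=O(\|\zeta\|^{M+1}),\qquad H_{\tilde k^v}\tilde G_v=O(\|\zeta\|^{M-D+1})\quad\text{for all }v .
\end{equation}
The rate vectors of an explanation of order $M$ fit to order $M$. Indeed, form $\tilde G_v$ from the factorial moments of $\tilde\rho_v\tilde\pi_v$, which are finite up to order $M$. The stationary CME can be summed against any polynomial of degree at most $M-D$ with absolute convergence, and this gives the second relation. A \emph{fitting sequence} is a sequence of tuples that fit to orders $M\to\infty$ at volumes $\Omega\to\infty$.

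\begin{lemma}\label{lem:unmix}
Consider a fitting sequence with $\tilde k^v\to\bar k^v$ for every $v$.
\begin{enumerate}
\item[i)] For every $u$ there is $v$ with $\bar k^v\in N_u\otimes\C$.
\item[ii)] If $\tilde k^v=k^v+\delta b^v$ for all $v$, where $0\ne\delta\to0$ and $b^v\to\bar b^v$, then $\bar b^u\in N_u\otimes\C$ for every $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tilde H_v=H_{\tilde k^v}$. Part i) is trivial if some $h_{\bar k^v}$ is the zero polynomial. Otherwise Lemma~\ref{lem:ore}, with $R=1$, gives $Q=Q_v\tilde H_v$ for all $v$. By \eqref{eq:fit}, $QG=\sum_u\rho_uQG_u$ is null. Lemma~\ref{lem:sep} gives $(\prod_vh_{\bar k^v}|_u)^e=0$ for each $u$. Since $\C[[\zeta]]$ is an integral domain, one of the factors vanishes.

For ii), fix $u$. If $v\ne u$, the linear term of $h_{k^v}|_u$ is $\zeta\cdot f(x_u;k^v)$. It is nonzero because $x_u\ne x_v$. Apply Lemma~\ref{lem:ore} to $R=\tilde H_u$ and the operators $\tilde H_v$, $v\ne u$, and put $Q_u=Q$. Then $Q\tilde H_u=Q_v\tilde H_v$ for all $v\in U$, so $Q\tilde H_uG$ is null by \eqref{eq:fit}. Since $H_{k^v}G_v=0$, we also have the exact identity
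\[
Q\tilde H_uG=\sum_v\rho_vQ_v\tilde H_vG_v=\delta\sum_v\rho_vQ_vH_{b^v}G_v .
\]
The last sum is therefore null, however fast $\delta$ tends to zero. Lemma~\ref{lem:sep} gives
\[
\Big(\prod_{v\ne u}h_{k^v}|_u\Big)^e\,h_{\bar b^u}|_u=0 .
\]
The first factor is nonzero, so $h_{\bar b^u}|_u=0$.
\end{proof}

The last lemma carries information from large volumes to all volumes.

\begin{lemma}\label{lem:transfer}
Let $Z\subseteq(\C^r)^U$ be a constructible set that contains no fitting sequence. Then there are $M$ and a thin set $E$ such that, for $\Omega\notin E$, no tuple in $Z$ fits to order $M$, and the vectors of moments of the $\pi_u$ up to order $M$ are linearly independent.
\end{lemma}

\begin{proof}
Let $E_M$ be the set of volumes at which some tuple in $Z$ fits to order $M$. It is bounded for all large $M$, since otherwise we could select a fitting sequence. Fix such an $M\ge|U|$.

The relations \eqref{eq:fit} are polynomial equations in $\eps$, the tuple, the coefficients of the $\tilde G_v$, and the Taylor polynomial $G^{[M]}$ of $G$. By Chevalley's theorem, $\Omega\in E_M$ exactly when $(\eps,G^{[M]})$ lies in a fixed constructible set. By Lemma~\ref{lem:analytic}, each of the finitely many polynomials defining this set becomes an analytic function of $\Omega$. It either vanishes identically or has only isolated zeros. Thus membership in $E_M$ is constant outside a closed discrete subset of $(0,\infty)$. As $E_M$ is bounded, it lies in that subset and is thin.

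Finally, the matrix $(\E_{\pi_u}(\eps X)^\alpha)_{u,\,|\alpha|\le M}$ converges to $(x_u^\alpha)$, which has rank $|U|$ because the $x_u$ are distinct. Some maximal minor is therefore nonzero for all large $\Omega$. Being analytic, it vanishes only on a thin set. We add this set to $E_M$ to obtain $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
The statement about the rank follows from \eqref{eq:incl}. Let $Z$ be the set of tuples of nonzero complex vectors that cannot be obtained from $(k^u)$ by permuting and rescaling its members. It is constructible. Suppose that it contains a fitting sequence. Rescaling a member does not affect \eqref{eq:fit}, so we may assume that the $\tilde k^v$ are unit vectors and converge.

By Lemma~\ref{lem:unmix}~i), each $k^u$ is proportional to one of the limits. The $k^u$ are pairwise non-proportional, since their equilibria differ. After relabeling, rescaling and passing to a subsequence, we therefore have
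\[
\tilde k^u=k^u+\delta b^u,\qquad b^u\perp k^u,\qquad\max_u\|b^u\|=1,\qquad b^u\to\bar b^u,\qquad\delta\to0,
\]
with respect to the Hermitian inner product. Here $\delta\ne0$ by the definition of $Z$. Lemma~\ref{lem:unmix}~ii) gives $\bar b^u\in\C k^u$, so all $\bar b^u$ vanish. This contradicts the normalization.

Take $M$ and $E$ from Lemma~\ref{lem:transfer}. For $\Omega\notin E$, the rate vectors of an explanation are then positive multiples of the $k^u$, in some order. Its components are the $\pi_u$, by uniqueness of the stationary distribution. Linear independence of their moments identifies the weights.
\end{proof}

\begin{example}[An exceptional volume]\label{ex:bad}
Take a single type, with reactions $\emptyset\to\X$, $\X\to2\X$, $\X\to\emptyset$, $2\X\to\X$, $3\X\to2\X$ and $k=(1,1,2,4,1)$. This vector is stable, with $f(x)=1-x-4x^2-x^3$. With $\xi=zp$,
\[
h_b=(z-1)\big[b_1+b_2\xi-p\,(b_3+b_4\xi+b_5\xi^2)\big].
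\]
Along $p=F'(\zeta)$, the series $\xi$ is not constant and $p=(1+\xi)/(2+4\xi+\xi^2)$. This fraction is in lowest terms, so $N(k)=\R k$ and Theorem~\ref{thm:mix} applies. At $\Omega=1$, however, every vector $(c,1,2c,c+3,1)$ with $c>0$ gives
\[
\frac{\pi(X+1)}{\pi(X)}=\frac{c+X}{(X+1)(X+c)(X+2)}=\frac1{(X+1)(X+2)} .
\]
Thus $E$ must contain $\Omega=1$.
\end{example}

\section{Identifiability from Copy Number Variation}\label{sec:gain}

\subsection{Known noise models}

We now allow the individual types to be non-identifiable. Following \cite{GDV}, suppose that $k^u=g(u)\odot k$, where $g:U\to\R^r_{\ge0}$ is known and $\odot$ is the entrywise product. The weights $\rho_u$ remain unknown. Prior knowledge about $k$ is expressed by a linear subspace $\mathcal L\subseteq\R^r$ that contains $k$.

\begin{condition}\label{cond:A}
If $b\in\mathcal L$ and a map $\psi:U\to U$ satisfy $g(\psi(u))\odot b\in N_u$ for all $u$, then $b\in\R k$.
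\end{condition}

By \eqref{eq:incl}, it suffices to check this with $\ker A(x_u,P_u)$ in place of $N_u$, which takes finitely many rank computations.

\begin{theorem}\label{thm:known}
Consider a population $k^u=g(u)\odot k$ that satisfies Condition~\ref{cond:A}. There are $M$ and a thin set $E$ with the following property. If $\Omega\notin E$ and an explanation of order $M$ has $\tilde k^v=g(v)\odot\tilde k$ for some nonzero $\tilde k\in\mathcal L\cap\R^r_{\ge0}$, then $\tilde k$ is a positive multiple of $k$ and $\tilde\rho=\rho$.
\end{theorem}

\begin{proof}
Let $Z$ consist of the tuples $(g(v)\odot\tilde k)_v$ with $\tilde k\in(\mathcal L\otimes\C)\setminus\C k$. It is constructible. Suppose that it contains a fitting sequence. We may assume that $\|\tilde k\|=1$ and $\tilde k\to\bar k$. Lemma~\ref{lem:unmix}~i) gives a map $\psi$ with $g(\psi(u))\odot\bar k\in N_u\otimes\C$ for all $u$. Applying Condition~\ref{cond:A} to real and imaginary parts, we get $\bar k\in\C k$.

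After rescaling and passing to a subsequence, $\tilde k=k+\delta b$, where $0\ne\delta\to0$ and $b$ converges to a unit vector $\bar b\in\mathcal L\otimes\C$ orthogonal to $k$. Lemma~\ref{lem:unmix}~ii), and Condition~\ref{cond:A} with $\psi$ the identity, give $\bar b\in\C k$. This is a contradiction. Lemma~\ref{lem:transfer} now gives the conclusion, as in the proof of Theorem~\ref{thm:mix}.
\end{proof}

\subsection{One experiment for every stable network}

Suppose that each species is expressed from its own plasmid. In a cell with copy numbers $u=(u_1,\dots,u_n)$, the reaction $\emptyset\to\X_i$ has rate constant $u_ia_i$, where $a_i>0$ is the promoter strength. The other candidate reactions are \emph{all} $y\to y'$ with $1\le|y|\le D$, $|y'|\le D$ and $y\ne y'$. Their rate constants do not depend on $u$. The vector $k$ lists $a$ and these constants, so that identifying $k$ includes identifying the network. This defines $g(u)$ for all real $u>0$.

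\begin{condition}\label{cond:B}
$U=I_1\times\cdots\times I_n$, where $I_i$ is a set of consecutive positive integers with length $\ell_i=\max I_i-\min I_i$. No $I_i$ is contained in another, and $\max_i\ell_i<2\min_i\ell_i$. The vector $g(u)\odot k$ is stable for every $u$ in the convex hull of $U$.
\end{condition}

The reaction rate equation has the form
\[
\dot x_i=a_i\,(u_i-\varphi_i(x)),
\]
where $\varphi_i$ lies in the space $\mathcal P$ of real polynomials of degree at most $D$ with no constant term. The equilibria satisfy $\varphi(x_u)=u$, so they are distinct. They lie in the open orthant and the Jacobian of $\varphi$ is invertible at each of them. Hence $x_u$ is analytic in $u$ on the convex hull of $U$.

We say that $U$ \emph{resolves} $k$ if, for every $j$, the only $q\in\mathcal P$ with $q(x_u)\in I_j$ for all $u\in U$ is $\varphi_j$. In that case, by considering $\varphi_j+q$, we also have
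\begin{equation}\label{eq:uni}
q\in\mathcal P,\quad q(x_u)=0\text{ for all }u\in U\quad\Longrightarrow\quad q=0 .
\end{equation}
The next lemma shows that wide ranges resolve every rate vector. The counting step is a version of Jarn\'ik's argument for lattice points on convex curves \cite{Jar}; see also \cite{BP}.

\begin{lemma}\label{lem:grid}
If Condition~\ref{cond:B} holds and $\min_i\ell_i>8D^{3n}$, then $U$ resolves $k$.
\end{lemma}

\begin{proof}
Let $q$ be a polynomial of degree at most $D$. Within the convex hull of $U$, fix all coordinates except $u_i=t$, and put $\gamma(t)=q(x_u)$ and $\Delta(t)=\gamma(t+1)-\gamma(t)$. The map $\varphi$ is biholomorphic near each $x_u$. If $\gamma$ is not constant, each solution of $\gamma(t)=c$ therefore gives an isolated solution of
\[
\varphi_l(x)=u_l\ \ (l\ne i),\qquad q(x)=c .
\]
So $\gamma$ takes each value at most $d=D^n$ times. If $\Delta$ is not constant, the same reasoning applied to
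\[
\varphi_l(x)=\varphi_l(x')=u_l\ \ (l\ne i),\qquad\varphi_i(x')-\varphi_i(x)=1,\qquad q(x')-q(x)=c
\]
shows that $\Delta$ takes each value at most $e=D^{2n}$ times.

If $q(x_u)=0$ on $U$, the bound on $\gamma$, applied to one coordinate at a time, gives $q(x_u)=0$ on the convex hull of $U$. These points $x_u$ cover an open set, so $q=0$. This holds whether or not $q$ has a constant term.

Now let $q\in\mathcal P$ have $q(x_u)\in I_j$ on $U$, and consider a line of the grid $U$ in direction $i$. Suppose that $\Delta$ is not constant on this line. Its $\ell_i$ values at the integer steps are integers. Each unit of $|\Delta|$ requires $\gamma$ to cross one of the $\ell_j$ half-integers between the ends of $I_j$. Hence $\sum|\Delta|\le d\ell_j<2d\ell_i$. On the other hand, at most $(2m+1)e$ steps have $|\Delta|\le m$, so
\[
\sum|\Delta|\ge\sum_{m=0}^{4d-1}\big(\ell_i-(2m+1)e\big)=4d\ell_i-16d^2e .
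\]
Together these give $\ell_i<8de$, contrary to the hypothesis.

Thus $q(x_u)$ is affine along every grid line. Its slope is an integer of modulus at most $\ell_j/\ell_i<2$. The slope in one direction is itself affine along grid lines in the other directions, and it takes values in $\{0,\pm1\}$. It is therefore constant on $U$. So $q(x_u)=c+\sum_i\sigma_iu_i$ on $U$, with $\sigma_i\in\{0,\pm1\}$ and $\sum_i|\sigma_i|\ell_i\le\ell_j$. At most one $\sigma_i$ is nonzero.

By the second paragraph, $q=c+\sigma_i\varphi_i$ identically, for some $i$. Evaluating at $x=0$ gives $c=0$. As copy numbers are positive, $\sigma_i=1$. Then $I_i\subseteq I_j$, so $i=j$.
\end{proof}

The bound in Lemma~\ref{lem:grid} covers the worst rate vector. For typical rate vectors, a range that does not depend on the number of species is enough.

\begin{lemma}\label{lem:small}
Let $k(t)$ be obtained from $k$ by multiplying by $t$ all rate constants other than those of $\emptyset\rightleftharpoons\X_i$. If Condition~\ref{cond:B} holds for all $t\in[0,1]$ and $\min_i\ell_i>8D(D-1)$, then $U$ resolves $k(t)$ for all but finitely many $t\in[0,1]$.
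\end{lemma}

\begin{proof}
At $t=0$, $x_u$ is linear in $u$. The proof of Lemma~\ref{lem:grid} then applies with $d=D$ and $e=D-1$, so $U$ resolves $k(0)$. Consider the matrix that evaluates the monomials of $\mathcal P$ at the points $x_u$. The set $U$ resolves $k(t)$ exactly when this matrix has independent columns and, for each $j$, still does after we append any function $U\to I_j$ other than $u\mapsto u_j$. These are finitely many conditions. Each follows from the nonvanishing of a minor that is analytic on $[0,1]$ and nonzero at $t=0$.
\end{proof}

\begin{theorem}\label{thm:copy}
Suppose that Condition~\ref{cond:B} holds and that $U$ resolves $k$, as it always does when $\min_i\ell_i>8D^{3n}$. Let $\rho$ be any distribution with support $U$. Let $\mathcal L\ni k$ be either
\begin{enumerate}
\item[i)] the space of all rate vectors whose promoter strengths are proportional to $a$, or
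\item[ii)] any subspace on which the equations $A(x_u,P_u)(g(u)\odot b)=0$, $u\in U$, force the promoter strengths of $b$ to be proportional to $a$.
\end{enumerate}
Then the conclusion of Theorem~\ref{thm:known} holds. That is, at every volume outside a thin set, finitely many moments of the unlabeled snapshot determine $\rho$ among all distributions on $U$, and determine $k$ up to a positive factor among all nonzero vectors in $\mathcal L\cap\R^r_{\ge0}$.
\end{theorem}

\begin{proof}
We verify Condition~\ref{cond:A}. Let $b\in\mathcal L$ and $\psi$ be as there. Write $f_j(x;g(v)\odot b)=a_j'v_j-q_j(x)$, with $q_j\in\mathcal P$. By \eqref{eq:LNA},
\[
q_j(x_u)=a_j'\,\psi_j(u)\qquad\text{for all }u\in U .
\]
If $a_j'\ne0$, then $q_j/a_j'$ maps every $x_u$ into $I_j$. It thus equals $\varphi_j$, and $\psi_j(u)=u_j$. If $a_j'=0$, then $g(v)\odot b$ does not depend on $v_j$. It follows that $g(u)\odot b=g(\psi(u))\odot b\in N_u$ for all $u$.

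By i), or by ii) and \eqref{eq:incl}, $a'=\theta a$ for some $\theta\in\R$. The vector $c=b-\theta k$ has zero promoter strengths, so $c=g(u)\odot c\in N_u$ for every $u$. By \eqref{eq:H},
\[
h_c(1+\zeta,p)=\sum_\alpha\zeta^\alpha c_\alpha(p),\qquad c_\alpha\in\mathcal P .
\]
Suppose that some $c_\alpha$ is nonzero, and choose one with $|\alpha|$ minimal. The coefficient of $\zeta^\alpha$ in $h_c|_u$ is then $c_\alpha(x_u)$. It vanishes for all $u$, contradicting \eqref{eq:uni}. So $h_c=0$. The polynomials $(z^{y'}-z^y)p^y$ of distinct reactions are linearly independent, and hence $c=0$.
\end{proof}

\begin{remark}
The first step of this proof uses only the means. It shows that a model with positive promoter strengths can match the equilibria with copy numbers in only one way. Hence Condition~1 of \cite{GDV} holds, without reporters, over any set of positive rate vectors satisfying the hypotheses of Lemma~\ref{lem:grid}. Hypothesis ii) follows from the rank condition that \cite{GDV} use when reporters are present.
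\end{remark}

\subsection{Examples}

\setcounter{example}{0}
\begin{example}[A feedback loop, continued]
Let the production rates be $u_1k_1$ and $u_2k_3$, and let $\mathcal L$ be spanned by the six reactions. The promoter strengths are thus unknown. Suppose that $U$ resolves $k\in\R^6_{>0}$ and that $b$ solves the equations in ii). By \eqref{eq:uni}, $q_j=a_j'\varphi_j$ in the notation of the last proof. Comparing coefficients of $x_1x_2$ gives $b_1/k_1=b_5/k_5=b_3/k_3$, so ii) holds.

Outside a thin set of volumes, the snapshot therefore determines the copy number distribution and all six rate constants up to scale. For ranges as in Condition~\ref{cond:B}, this is true for every $k\in\R^6_{>0}$ if both lengths exceed $512$. That includes the complex balanced vector found earlier. By Lemma~\ref{lem:small} and Fubini's theorem, it is true for almost every $k$ if both lengths exceed $16$.
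\end{example}

\setcounter{example}{2}
\begin{example}[Some hypothesis on $\mathcal L$ is needed]
Let the only reactions besides production be $\X_1\to\X_2$, with rate constant $c$, and $\X_i\to\emptyset$, with rate constants $d_i$. Each $\pi_u$ is a product of Poisson distributions \cite{ACK}. Its means depend on the five rate constants only through $a_1/(c+d_1)$, $a_2/d_2$ and $c/d_2$. If $a_1/a_2$ is unknown, the rate vector is not determined up to scale, even when every cell is labeled.
\end{example}

\section{Conclusion}

We have given conditions under which one unlabeled stationary distribution of the exact CME determines both a stable reaction network and its discrete extrinsic noise. The conclusions hold outside a thin set of volumes, and so they apply even when the types overlap heavily. Under these conditions, heterogeneity of unknown form preserves the identifiability certified by the LNA. Copy number variation over suitable known ranges, with known relative promoter strengths, creates identifiability for every stable network of bounded molecularity. Our proofs give no explicit bound on the number of moments or on the number of cells needed. They also do not cover unobserved species, multistable types, continuous extrinsic noise, or competing populations with more types than the true one.

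\end{document}
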